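# Explosive Autoregressive Fits via the Lasso: A Sharp Order Threshold and the Exact Root Locus

Claude

*Autonomous unpublished manuscript*

## Abstract

For regression with stationary autoregressive errors of fixed order, the lasso of Wang, Li and Tsai (2007) is consistent, so its fitted error model is eventually stationary. We determine how far this conclusion extends, uniformly over stationary models, when the order $q$ grows with the sample size $n$. Suppose that the innovations are standard normal, the covariates are exogenous and fixed in number, and the tuning parameters are of order $n^{-1/2}$. Then $q=\frac12\log_2 n$ is a sharp threshold for the global lasso estimator. Below it, the fitted spectral radius is at most $1+o_p(1)$. Above it, some stationary models produce fits that are explosive by a fixed margin. In contrast, the unpenalized estimator and the adaptively weighted lasso keep radius at most $1+o_p(1)$ for all $q\le n^{1/6}$.

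For the population criteria we obtain exact constants. The possible explosive factors of a lasso fit are precisely those of autoregressions whose coefficients all lie in $(-1,1)$, so the supremum of the radius is 2. For the adaptive lasso with ideal weights and penalty level $\gamma$, the radius is at most $(1+\gamma q/2)^{1/2}$, and this bound is asymptotically attained when $\gamma\to0$ with $\gamma q$ convergent.

**Key words:** Adaptive Lasso; Explosive Root; Lasso; REGAR; Stationarity

## 1 Introduction

A regression model with autoregressive errors (REGAR) is normally fitted on the assumption that the errors are stationary. Forecasting and simulation need the fitted model to be stationary as well. The Yule–Walker estimator has this property automatically (Brockwell and Davis, 1991). One might expect that shrinking the coefficients toward zero would only make the fit safer.

Wang, Li and Tsai (2007) applied the lasso of Tibshirani (1996) jointly to the regression and autoregression coefficients. They also studied an adaptively weighted version, lasso\*, which is related to the proposal of Zou (2006). Their theory keeps the model fixed. Nardi and Rinaldo (2011) later gave consistency results for autoregressions with $O(\log n)$ lags. Basu and Michailidis (2015) and Nobari and Gibberd (2024) gave high-dimensional error bounds, with constants that depend on the persistence of the process. Stability of penalized fits has been approached through a constraint on the coefficients (Kazemipour *et al.*, 2017) and through estimation error bounds (Chakraborty *et al.*, 2023). These results do not identify the worst case over all stationary models.

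It is known in speech processing that predictors based on $\ell_1$ criteria need not be stable (Giacobello *et al.*, 2012, 2014). Zeros of optimal predictors in normed spaces can be bounded by means of the shift operator (Knockaert, 1992). The closest exact result known to us is due to Cheng, Ross and Seco (2022). They show that the zeros of optimal polynomial approximants in $\ell^s$, for $1<s<\infty$ and $s\ne2$, fill the exterior of a disc whose radius lies between $1/2$ and 1. Our upper bound of 2 comes from a shift argument of the same family. Their examples, however, use a freely chosen function and do not cover $s=1$. In a lasso autoregression, the only thing that can be chosen is the covariance of a stationary process.

In this article, we construct stationary processes on which the lasso reaches its limits. They give the exact set of explosive roots, including multiplicities. They also give the exact leading constant in the order at which a fixed explosive margin first appears. A separate construction gives the sharp population bound for lasso\*. The results reveal an advantage of adaptive weights that is distinct from the oracle property.

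Section 2 sets out the criteria, and Section 3 states the theorems. Section 4 describes the least favorable models, Section 5 gives a numerical example, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 The Model and the Lasso Criteria

Let $\mathcal A_q$ be the set of real polynomials of degree at most $q$ with constant term 1. We identify autoregression coefficients $\phi$ with $a(z)=1-\sum_{j=1}^q\phi_jz^j\in\mathcal A_q$. The spectral radius $\rho(a)$ is the largest modulus of a zero of $z^qa(1/z)$, and it is continuous on $\mathcal A_q$. We call $a$ *stable* if $\rho(a)<1$ and *explosive* if $\rho(a)>1$.

For a Laurent series $f$ on the unit circle, $f_j$ or $[f]_j$ is its $j$th coefficient. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient sequence, and $\|f\|_\infty$ is the maximum modulus on the circle.

With $B$ the backshift operator, the REGAR model is

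$$y_t=x_t'\beta^0+e_t,\qquad a^0(B)e_t=\epsilon_t,\qquad t=1,\dots,n+q. \tag{1}$$

Here $x_t\in\mathbb R^p$, the polynomial $a^0\in\mathcal A_q$ is stable, and $e_t$ is stationary. The $\epsilon_t$ are independent and identically distributed with mean 0 and variance 1. Thus penalties are measured in units of the innovation variance.

For $\theta=(\beta,a)$, put $L_n(\theta)=\sum_{t=q+1}^{n+q}\{a(B)(y_t-x_t'\beta)\}^2$. The lasso estimator $(\hat\beta_n,\hat a_n)$ is a global minimizer of

$$Q_n(\theta)=L_n(\theta)+n\lambda_n\|\beta\|_1+n\gamma_n\sum_{j=1}^q|a_j|. \tag{2}$$

Given a minimizer $\tilde\theta=(\tilde\beta,\tilde a)$ of $L_n$, the lasso\* estimator $(\hat\beta_n^*,\hat a_n^*)$ is a global minimizer of

$$Q_n^*(\theta)=L_n(\theta)+\lambda^*\log n\sum_{j=1}^p\frac{|\beta_j|}{|\tilde\beta_j|}+\gamma^*\log n\sum_{j=1}^q\frac{|a_j|}{|\tilde a_j|}. \tag{3}$$

A coefficient with a zero denominator is held at zero and contributes no penalty. Our statements hold for every choice of global minimizers.

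Since $E\{a(B)e_t\}^2=\|a/a^0\|_2^2$, the corresponding population criteria on $\mathcal A_q$ are

$$\|a/a^0\|_2^2+\gamma\sum_{j=1}^q|a_j|\qquad\text{and}\qquad\|a/a^0\|_2^2+\gamma\sum_{j=1}^q\frac{|a_j|}{|a^0_j|}. \tag{4}$$

We call their unique minimizers $\hat a$ and $\hat a^*$ the *population fits*. They also describe penalized Yule–Walker estimation exactly, with $a^0$ the unpenalized Yule–Walker polynomial and $\gamma$ divided by its residual variance. Define

$$R(q,\gamma)=\sup_{a^0}\rho(\hat a),\qquad R^*(q,\gamma)=\sup_{a^0}\rho(\hat a^*).$$

Throughout, $\sup_{a^0}$ runs over all stable members of $\mathcal A_q$.

## 3 Theoretical Properties

The population results need no further assumptions. For the sample estimators, we use the following conditions.

(C.1) The covariates are independent of $\{\epsilon_t\}$, and $p$ and $\beta^0$ are fixed.

(C.2) The innovations are standard normal.

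### 3.1 The Lasso Estimator

Call a real polynomial $F$ *admissible* if $F_0=1$ and $|F_k|<1$ for every $k\ge1$.

**Theorem 1.** *Fix $\gamma>0$. Let $P$ be a nonconstant real polynomial with $P(0)=1$ and all zeros in $|z|<1$. Then $P$ divides the population lasso fit, for some $q$ and some stable $a^0\in\mathcal A_q$, if and only if $P$ divides an admissible polynomial. In particular, $\rho(\hat a)<2$ always, and $\sup_qR(q,\gamma)=2$.*

Appendix D contains the proof. The theorem describes all the explosive roots jointly, and the answer does not depend on $\gamma$.

**Remark 1.** Zeros of series with bounded coefficients have been studied in their own right (Beaucoup *et al.*, 1998), and Theorem 1 connects the lasso to that subject. For example, let $w>1$. The factor $1-wz$ can occur exactly when $w<2$. The quarterly seasonal factor $1+w^2z^2$ can occur exactly when $w<\sqrt2$. For the latter, necessity follows from the real part of $F(\mathrm i/w)=0$, and sufficiency from the substitution $z\mapsto-z^2$.

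We next ask how many lags are needed when the penalty is small.

**Theorem 2.** *For all $q\ge1$ and $\gamma>0$, we have $1\le R(q,\gamma)^2\le1+\gamma2^{q-1}$. Suppose that $\gamma\to0$ and $q/\log_2(1/\gamma)\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<1$, then $R(q,\gamma)\to1$.*

*(ii) If $\kappa>1$, then $\liminf R(q,\gamma)>1$.*

*(iii) If $\kappa=\infty$, then $R(q,\gamma)\to2$.*

This is also proved in Appendix D. The same threshold governs the joint sample estimator, under the tuning used in Theorem 1 of Wang, Li and Tsai (2007).

**Theorem 3.** *Assume (C.1) and (C.2). Let $\sqrt n\lambda_n$ and $\sqrt n\gamma_n$ have finite positive limits. Let $q\le n$ and $q/\log_2n\to\kappa\in[0,\infty]$.*

*(i) If $\kappa<1/2$, then $\sup_{a^0}\Pr\{\rho(\hat a_n)>1+\delta\}\to0$ for every $\delta>0$.*

*(ii) If $\kappa>1/2$, then $\sup_{a^0}\Pr\{\rho(\hat a_n)>1+\delta\}\to1$ for some $\delta>0$.*

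*(iii) If $\kappa=\infty$, then the limit in (ii) holds for every $\delta<1$.*

See Appendix E for the proof. Every true model has radius below 1. Hence, beyond $\frac12\log_2n$ lags, the lasso is not uniformly consistent even for the largest root.

### 3.2 The Lasso\* Estimator

The failure in Theorem 3 is caused by the equal weights in (2), as the next result shows.

**Theorem 4.** *Assume (C.1) and (C.2). Let $q\le n^{1/6}$, and fix $\lambda^*,\gamma^*>0$. For every $\delta>0$, the probability that $\tilde\theta$ exists and $\max\{\rho(\tilde a),\rho(\hat a_n^*)\}>1+\delta$ tends to zero, uniformly over stable $a^0\in\mathcal A_q$.*

The proof shares Appendix E with Theorem 3. We have not optimized the exponent $1/6$. For the population criterion, the exact answer is available.

**Theorem 5.** *For all $q\ge1$ and $\gamma>0$,*

$$R^*(q,\gamma)\le(1+\gamma q/2)^{1/2}.$$

*If $\gamma\to0$ and $\gamma q\to A\in(0,\infty]$, then $R^*(q,\gamma)\to(1+A/2)^{1/2}$.*

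Appendix F gives the proof. Adaptive weighting replaces the critical quantity $\gamma2^q$ by $\gamma q$. At the level $\gamma=\gamma^*\log n/n$ of (3), the population transition therefore occurs at $q$ of order $n/\log n$. Past the transition there is no ceiling of 2, and the lasso\* fit can be arbitrarily explosive.

## 4 Construction of Least Favorable Models

### 4.1 Forcing a Factor

Call $g\in\mathcal A_D$ *circular of degree $D$* if it has $D$ zeros, counted with multiplicity, all on the unit circle. When $a^0(z)=g(rz)$ and $r$ is close to 1, the errors have very large components at the frequencies of $g$. Any good fit must annihilate them, as in harmonic retrieval (Pisarenko, 1973). The fit is then close to $gb$ for some polynomial $b$.

**Lemma 1.** *Let $g$ be circular of degree $D$, let $b^0\in\mathcal A_m$ be stable, and put $q=D+m$ and $a^0(z)=(gb^0)(rz)$. Suppose that $\gamma_j(r)\to\gamma_j\in(0,\infty)$ as $r\uparrow1$. Then the minimizer of $\|a/a^0\|_2^2+\sum_{j=1}^q\gamma_j(r)|a_j|$ over $\mathcal A_q$ converges to $g\hat b$, where $\hat b$ is the unique minimizer over $\mathcal A_m$ of*

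$$\|b/b^0\|_2^2+\sum_{j=1}^q\gamma_j|[gb]_j|. \tag{5}$$

*For fixed weights, the convergence is uniform over compact sets of such $g$.*

For a reference polynomial $b^\circ\in\mathcal A_m$ and a gap $\omega>0$, write

$$\mathcal K(g,b^\circ,\omega)=\{b\in\mathcal A_m:\|gb\|_1\le\|gb^\circ\|_1+\omega\}.$$

If $b^0=1$ and all weights equal $\gamma$, then comparing $\hat b$ with $b^\circ$ in (5) shows that

$$\hat b\in\mathcal K(g,b^\circ,\omega)\quad\text{whenever}\quad\gamma\omega\ge\|b^\circ\|_2^2. \tag{6}$$

There is a finite sample counterpart.

**Lemma 2.** *Assume (C.1), (C.2) and $\lambda_n,\gamma_n>0$. Let $g$ be circular of degree $D$, with $q=D+m\le n$. If $\rho(b)>\rho_0$ throughout $\mathcal K(g,b^\circ,\omega)$, then*

$$\sup_{a^0}\Pr\{\rho(\hat a_n)>\rho_0\}\ge1-\frac{2(\|b^\circ\|_2^2+\lambda_n\|\beta^0\|_1)}{\gamma_n\omega}.$$

Both lemmas are proved in Appendix A.

### 4.2 Prescribing the Zeros

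We obtain circular polynomials from a classical device, familiar from line spectrum pairs. Suppose that the real polynomial $U$ has degree at most $D$, where $D\ge1$, and has no zeros in $|z|\le1$. Then

$$U(z)+z^DU(1/z) \tag{7}$$

is a constant multiple of a circular polynomial of degree $D$. Indeed, $z^DU(1/z)/U(z)$ is a nonconstant Blaschke product, so (7) has no zeros inside the circle. By symmetry, it has none outside.

This symmetry is also the main obstacle. The norm $b\mapsto\|gb\|_1$ cannot distinguish $b$ from its reversal, while a general prescribed set of zeros has no such symmetry. We overcome the obstacle by giving $b^\circ$ an auxiliary stable factor, which makes the reversed half of the norm negligible at $b^\circ$.

**Lemma 3.** *Let $H$ be stable and let $0<\varrho<1$. Let $\mathcal B\subset\mathcal A_d$ be a compact set of polynomials $P$, each with $d$ zeros in $|z|<\varrho$ and with $PH$ admissible. Given $\delta>0$, there are an integer $m$ and polynomials $b_P^\circ\in\mathcal A_m$, continuous in $P$, with the following property.*

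*For every $\omega>0$, there are circular polynomials $g_P$ of a common degree, continuous in $P$, such that each $b\in\mathcal K(g_P,b_P^\circ,\omega)$ has exactly $d$ zeros in $|z|<\varrho$ and none on $|z|=\varrho$. The member of $\mathcal A_d$ with these $d$ zeros is within $\delta$ of $P$ in $\|\cdot\|_1$.*

The construction is carried out in Appendix B.

### 4.3 Enlarging the Gap

By (6), a small penalty requires a large gap. Call a pair $(\rho_0,\chi)$ *attainable* if there are fixed $m$ and $b^\circ\in\mathcal A_m$ such that, for every large $q$, some circular $g$ of degree $q-m$ satisfies

$$\rho(b)>\rho_0\quad\text{for all }b\in\mathcal K(g,b^\circ,2^{\chi q}).$$

**Lemma 4.** *(a) For every $\rho_0<2$, some pair $(\rho_0,\chi)$ with $\chi>0$ is attainable. (b) For every $\chi<1$, some pair $(\rho_0,\chi)$ with $\rho_0>1$ is attainable.*

Appendix C establishes both parts. A circular polynomial of degree $D$ has $\|g\|_1\le2^D$, so part (b) approaches the fastest possible exponential growth. This is the source of the sharp constants in Theorems 2 and 3.

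## 5 A Numerical Example

The extremal models have many lags, but the underlying effect can be checked by hand with five. In this section the innovation variance is not normalized. Take the autocovariances at lags $0,\dots,5$ to be

$$(25,\ 6,\ -6,\ -2,\ 18,\ 18).$$

On symmetric and antisymmetric vectors, their Toeplitz matrix reduces to

$$\begin{pmatrix}43&24&-8\\24&23&0\\-8&0&31\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}7&-12&-4\\-12&27&12\\-4&12&19\end{pmatrix}.$$

The leading principal minors are $(43,413,11331)$ and $(7,45,567)$. Hence these are the autocovariances of a stationary AR(5) process.

For $a(z)=1-0.51z^4-0.51z^5$, the covariances of $a(B)e_t$ with $e_{t-1},\dots,e_{t-5}$ are

$$(-2.16,\ -1.92,\ -2,\ 2.19,\ 2.19).$$

These satisfy the optimality conditions for $E\{a(B)e_t\}^2+\gamma\sum_j|a_j|$ with $\gamma/2=2.19$. Since $a(0)=1$ and $a(1)=-0.02$, this lasso fit has a zero in $(0,1)$.

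## 6 Discussion

The least favorable models change with $n$ and have roots very close to the unit circle. Our results therefore do not conflict with the fixed-model theory of Wang, Li and Tsai (2007). They show that a uniform extension of its lasso part beyond $\frac12\log_2n$ lags must assume more than stationarity.

Three questions remain. First, we have not found the limiting radius for finite $\kappa$ at or above the threshold. Second, the ceiling of 2 and Theorem 5 are proved for the criteria (4). For the conditional least squares criteria (2) and (3), we claim only Theorems 3 and 4. Third, those two theorems use Gaussian innovations, and it would be useful to replace this assumption by a moment condition.

## Appendix

Auxiliary symbols are local to each appendix.

### Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* At the competitor $(g\hat b)(rz)$, the criterion converges to the minimum of (5). The minimizers are therefore bounded. If $a$ is a limit point, Fatou's lemma shows that

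$$\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{a}{gb^0}(e^{\mathrm i\vartheta})\right|^2d\vartheta+\sum_{j=1}^q\gamma_j|a_j|$$

is at most that minimum. Finiteness of the integral forces $g$ to divide $a$, and strict convexity of (5) gives $a=g\hat b$.

The same argument applies along sequences $g_k\to g$ and $r_k\uparrow1$. Since $\hat b$ is continuous in $g$, the convergence is uniform on compact sets. ∎

*Proof of Lemma 2.* Perturb $g$ to a circular polynomial with simple zeros. On polynomials of degree at most $m$, the ratio of the new norm $\|gb\|_1$ to the old one tends uniformly to 1 as the perturbation vanishes. We may therefore assume that the zeros are simple and that the hypothesis holds with $\omega/2$.

Take $a^0(z)=g(rz)$ and keep $n$ fixed. Set

$$\Delta_r=n^{-1}\sum_{t=q+1}^{n+q}\{b^\circ(rB)\epsilon_t\}^2+\lambda_n\|\beta^0\|_1.$$

By Markov's inequality, the event $\mathcal E_r=\{\Delta_r\le\gamma_n\omega/2\}$ has at least the probability stated in the lemma. On this event, comparison with $(\beta^0,(gb^\circ)(rz))$ in (2) gives

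$$n^{-1}L_n(\hat\beta_n,\hat a_n)+\lambda_n\|\hat\beta_n\|_1+\gamma_n\|\hat a_n\|_1\le\gamma_n(\|gb^\circ\|_1+\omega/2).$$

All three terms are thus bounded independently of $r$. Consequently, on $\mathcal E_r$, the sum $\sum_t\{\hat a_n(B)e_t\}^2$ is bounded by a finite function of the covariates that does not depend on $r$.

The compact set

$$\mathcal C=\{a\in\mathcal A_q:\|a\|_1\le\|gb^\circ\|_1+\omega/2,\ \rho(a)\le\rho_0\}$$

contains no multiple of $g$. By the approximate identity property of the Poisson kernel, the spectral measure of $(1-r)^{1/2}e_t$ converges to a measure with a positive atom at each zero $\zeta$ of $g$ and no other mass. The finite-dimensional limit is a Gaussian process $v_t=\sum_\zeta A_\zeta\zeta^{-t}$, in which every $A_\zeta$ is nonzero almost surely.

For $a\in\mathcal C$, the sequence $a(B)v_t=\sum_\zeta A_\zeta a(\zeta)\zeta^{-t}$ cannot vanish at $n\ge D$ consecutive times, by the Vandermonde determinant. Compactness and the continuous mapping theorem now give

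$$\inf_{a\in\mathcal C}\sum_{t=q+1}^{n+q}\{a(B)e_t\}^2\to_p\infty\qquad(r\uparrow1).$$

Hence $\Pr(\mathcal E_r\cap\{\hat a_n\in\mathcal C\})\to0$, which proves the lemma. ∎

### Appendix B: Proof of Lemma 3

Write $F=PH$. Fix $N>\deg F$ with $\varrho^N\le1/4$, and let $\bar f<1$ bound $|F_k|$ for all $k\ge1$ and $P\in\mathcal B$. Since $F$ has no zeros on the circle, $1/F$ has an absolutely summable Laurent series, continuous in $P$. Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ depend only on $\mathcal B$, $H$, $\varrho$ and $N$.

*Step 1: an auxiliary norm.* Let $V_l$, $l\in\mathbb Z$, be independent variables equal to $\varepsilon^{-2}$ with probability $\varepsilon^2$ and to 0 otherwise. For real $v\in\ell^1(\mathbb Z)$, put

$$K(v)=E\Big(\sum_lV_lv_l^2\Big)^{1/2}.$$

This is a shift-invariant norm. Jensen's inequality gives $K(v)\le\|v\|_2$, and the triangle inequality gives $K(v)\le\varepsilon\|v\|_1$.

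Let $h(z)=(1+z/2)^k$ and $u(z)=h(z)/h(1/z)$. On the circle, $u=e^{\mathrm ik\psi}$ with $\psi$ real-analytic, periodic and nonconstant. In particular, $\|u\|_2=1$.

Van der Corput's second derivative test bounds $|\int e^{\mathrm i\varphi}|$ by $8\Lambda^{-1/2}$ on any interval where $|\varphi''|\ge\Lambda$. Apply it to $k\psi(\vartheta)-l\vartheta$ outside small neighborhoods of the finitely many zeros of $\psi''$. This shows that $\max_l|u_l|\to0$ as $k\to\infty$. Fix $k$ with $\max_lu_l^2\le\varepsilon^3$.

Put $S=\sum_lV_lu_l^2$, and read $0/0$ as 0. For $u_l\ne0$, Jensen's inequality gives

$$E(V_lS^{-1/2})=E(S^{-1/2}\mid V_l\ne0)\ge(1+\varepsilon^{-2}u_l^2)^{-1/2}\ge(1+\varepsilon)^{-1}.$$

By the Cauchy–Schwarz inequality, $S^{-1/2}\sum_lV_l|u_lv_l|\le(\sum_lV_lv_l^2)^{1/2}$. Taking expectations yields

$$\sum_l|u_lv_l|\le(1+\varepsilon)K(v). \tag{A.1}$$

*Step 2: a reversible norm with the required near-minimizers.* For $y\in\ell^1(\mathbb Z)$, let $y^{(j)}=(y_{j+Nl})_{l\in\mathbb Z}$ and $\mathcal N(y)=\sum_{j=0}^{N-1}K(y^{(j)})$. Define

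$$m=N(k+1)-1,\qquad b^\circ(z)=F(z)h(z^N),\qquad G(z)=\frac1{F(z)h(z^{-N})},$$

$$\Phi(b)=\mathcal N\{G(z)b(z)\}+\mathcal N\{G(z)b(1/z)\}.$$

At $b^\circ$, the two arguments of $\mathcal N$ are $u(z^N)$ and $F(1/z)/F(z)$. The two upper bounds on $K$ therefore give $\Phi(b^\circ)\le1+O(\varepsilon)$.

Suppose now that $b\in\mathcal A_m$ and $\Phi(b)\le1+O(\varepsilon)$. Put $y=Gb$ and $x(z)=y(z)u(z^{-N})$. By (A.1),

$$|x_j|=\Big|\sum_lu_ly_{j+Nl}\Big|\le w_j:=(1+\varepsilon)K(y^{(j)}).$$

The sequence $w_j$ has period $N$, and $\sum_{j=0}^{N-1}w_j\le1+O(\varepsilon)$. Moreover, $c=Fx=b(z)/h(z^N)$ is a power series with constant term 1. Thus

$$1=\sum_{j=0}^{N-1}F_jx_{-j}\le w_0+\bar f\sum_{j=1}^{N-1}w_j.$$

It follows that $\sum_{j=1}^{N-1}w_j=O(\varepsilon)$. Hence $x_j=O(\varepsilon)$ when $N\nmid j$, while $x_0=1+O(\varepsilon)$ and $|x_{Nl}|\le1+O(\varepsilon)$.

For $0\le j<N$, we obtain $c_{Nl+j}=F_jx_{Nl}+O(\varepsilon)$, uniformly in $l$. On $|z|\le\varrho$, this gives

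$$c(z)=F(z)X(z)+O(\varepsilon),\qquad X(z)=\sum_{l\ge0}x_{Nl}z^{Nl},\qquad|X(z)|\ge\tfrac23-O(\varepsilon).$$

In this disc, $b$ has the same zeros as $c/X=F+O(\varepsilon)$. By Rouché's theorem and compactness of $\mathcal B$, the conclusions about the zeros of $b$ hold for all $P$ once $\varepsilon$ is small enough. Fix such an $\varepsilon$.

*Step 3: realizing the norm.* Let $\xi_l=(\pi V_l/2)^{1/2}Z_l$, where the $Z_l$ are standard normal, independent of one another and of the $V_l$. Then $E|\sum_l\xi_lv_l|=K(v)$. Put

$$\Xi_M(z)=M^{-1}\sum_{l=0}^{M-1}\xi_lz^{Nl}.$$

For finitely supported $y$, the strong law for finitely dependent stationary sequences, applied in each residue class modulo $N$, gives $\|\Xi_My\|_1\to\mathcal N(y)$. Also, $\|\Xi_M\|_1$ is almost surely bounded. By density, the convergence therefore holds almost surely for all $y\in\ell^1$, uniformly on compact sets. In addition,

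$$E\|\Xi_M\|_\infty^2\le E\|\Xi_M(z)\Xi_M(1/z)\|_1=O(M^{-1/2}),$$

because each lagged sum $\sum_l\xi_l\xi_{l+j}$ with $j\ne0$ has mean zero and variance $O(M)$. We may thus select a deterministic sequence of polynomials $\Xi$ that has the first convergence property and also satisfies $\|\Xi\|_\infty\to0$.

Given $\eta>0$, take $\Xi$ far along this sequence. Multiply it by a sufficiently long truncation of $G$ and then by a power of $z$. This produces a polynomial $Y$, continuous in $P$ and supported in a fixed range $[m+1,d']$, such that

$$\|Y\|_\infty<\eta,\qquad\big|\|Yb\|_1-\mathcal N(Gb)\big|\le\eta\|b\|_1$$

for every real Laurent polynomial $b$ supported in $[-m,m]$.

Use $U=1+Y/\eta$ and $D>2d'+m$ in (7), and call the resulting circular polynomial $g$. For $b\in\mathcal A_m$, the four pieces of $gb$ have disjoint supports, so

$$\eta\|gb\|_1=2\eta\|b\|_1+\|Y(z)b(z)\|_1+\|Y(z)b(1/z)\|_1.$$

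This differs from $\Phi(b)$ by at most $4\eta\|b\|_1$. Now $\Phi$ is a norm on a finite-dimensional space and is continuous in $P$. We can therefore choose $\eta\le\varepsilon/\omega$ so small that the difference is at most $\varepsilon\Phi(b)$ for all $b$ and $P$. Every $b\in\mathcal K(g,b^\circ,\omega)$ then satisfies

$$(1-\varepsilon)\Phi(b)\le(1+\varepsilon)\Phi(b^\circ)+\varepsilon.$$

Thus $\Phi(b)\le1+O(\varepsilon)$, with a constant independent of $\omega$, and Step 2 applies. ∎

### Appendix C: Proof of Lemma 4

*Part (a).* For any $\zeta\in(1/2,1)$ and large $T$, the polynomial

$$1-\frac{z+\dots+z^T}{\zeta+\dots+\zeta^T} \tag{A.2}$$

is admissible and vanishes at $\zeta$. Write it as $(1-z/\zeta)H_0(z)$. Replacing $H_0(z)$ by $H_0(tz)$, for suitable $t$ near 1, preserves admissibility and removes any zeros from the circle. Factor the result as $PH$, where $P$ contains all the zeros inside the circle.

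Take $\zeta$ close to $1/2$, and apply Lemma 3 with $\mathcal B=\{P\}$ and small $\delta$. We obtain $b^\circ\in\mathcal A_m$ and a circular $g$ of degree $D$ such that $\rho(b)>\rho_0$ on $\mathcal K(g,b^\circ,1)$.

Let $M=D+m+1$ and $k=\lfloor q/(2M)\rfloor$. The polynomial

$$\bar g(z)=g(z)(1+z^M)^{k-1}(1+z^{q+1-kM})$$

is circular of degree $q-m$. Disjointness of supports gives $\|\bar gb\|_1=2^k\|gb\|_1$ on $\mathcal A_m$. Hence we can take $\chi=1/(3M)$.

*Part (b).* We place a second-order example in a narrow frequency band, where the factor $1+z$ has modulus nearly 2. Fix an integer $I\ge1$ with $I/(I+1)>\chi$.

*Step 1: a periodic example.* Let $G(t)=\sum_{l\in\mathbb Z}e^{\mathrm ilt}/(1+l^2)$, which equals $\pi\cosh(t-\pi)/\sinh\pi$ on $[0,2\pi]$. On the circle, $G''=G-2\pi\delta_0$. The measure $G''+\mu G'+\nu G$ therefore has total variation

$$2\pi+\int_0^{2\pi}|\mu G'+(1+\nu)G|\,dt.$$

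This is uniquely minimized at $(\mu,\nu)=(0,-1)$. Let $\mathcal D$ be the closed disc of radius $1/2$ about that point.

The $L^1$ norms of the Fejér means of a measure converge to its total variation. Pointwise convergence of finite convex functions is uniform on compact sets. We can thus fix $J\ge1$ such that, with $v_l=\{1-|l|/(J+1)\}/(1+l^2)$, the function

$$\Psi(\mu,\nu)=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{|l|\le J}v_l(-l^2+\mathrm i\mu l+\nu)e^{\mathrm ilt}\Big|dt$$

satisfies $\min_{\partial\mathcal D}\Psi>\Psi(0,-1)$.

For a large integer $M$, put $\alpha=2\pi/M$ and $z_l=e^{\mathrm i\alpha l}$. Parametrize $\mathcal A_2$ affinely by

$$b(z)=(1-z)^2+\alpha\mu z(z-1)+\alpha^2\nu z,$$

and let $b^\circ$ correspond to $(0,-1)$. Then $\alpha^{-2}b(z_l)\to-l^2+\mathrm i\mu l+\nu$ as $M\to\infty$. On $\mathcal D$ we have $b(1)=\alpha^2\nu<0$, so $b$ has a zero in $(0,1)$. By compactness, for each $M$ there is $\rho_0>1$ such that $\rho(b)>\rho_0$ on $\mathcal D$.

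*Step 2: a polynomial with equal peaks.* Write $z=e^{\mathrm i\vartheta}$ and $x=\sin^2(\vartheta/2)=(2-z-1/z)/4$. A real polynomial in $x$ with all its roots in $[0,1]$ is a monomial in $z$ times a circular polynomial of twice the degree. Define

$$C=\cos^2(M\vartheta/2),\qquad y_l=\sin^2\frac{\pi l}M,\qquad x_l=\sin^2\frac{\pi(2l-1)}{2M},$$

$$\Pi(x)=\prod_{l=1}^J(x-x_l),\qquad f(x)=(1-x)^{-IM}\Pi(x)^2.$$

Here $0=y_0<x_1<y_1<\dots<x_J<y_J$. The function $C$ is a polynomial of degree $M$ in $x$, divisible by $\Pi^2$, with all its roots in $[0,1]$. Let $E$, of degree at most $2J$, interpolate $f$ at $y_0$ and both $f$ and $f'$ at $y_1,\dots,y_J$.

Write $(1-x)^{-IM}=\sum_k\beta_kx^k$, so that $0<\beta_{k+1}\le IM\beta_k$. The polynomial $\Pi^2$ is monic, and its coefficient of $x^{2J-j}$ is $O(M^{-2j})$. The coefficient of $x^{2J+k}$ in $f$ is therefore $\beta_k\{1+O(M^{-1})\}$, uniformly in $k\ge0$. Hence $f^{(2J+1)}>0$ on $[0,1)$ for large $M$. For $x\in[0,1)$, the Hermite remainder formula gives

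$$f(x)-E(x)=\frac{f^{(2J+1)}(\xi)}{(2J+1)!}\,x\prod_{l=1}^J(x-y_l)^2\ge0$$

for some $\xi\in[0,1)$, with equality only at the $y_l$. In particular, $E(x_l)<0<E(y_l)$. So $E$ has all its $2J$ roots in $(0,y_J)$ and is positive on $[y_J,1]$.

Set

$$W=(1-x)^{IM}EC/\Pi^2=CE/f.$$

This polynomial has degree $(I+1)M$ in $x$, and all its roots lie in $[0,1]$.

In the variable $M^2x$, the interpolation nodes have distinct limits, and $(1-x)^{-IM}\to1$ locally uniformly in the complex plane. Hence $M^{4J}E$ and $M^{4J}\Pi^2$ converge to the same monic polynomial. In particular, the leading coefficient of $E$ tends to 1. Also, as an entire function of $s=M\vartheta$, $W$ converges locally uniformly to $\cos^2(s/2)$. Away from the zeros of the limiting denominator this is immediate, and the maximum principle covers those points.

Combining these facts with $E\le f$, we have the following for large $M$.

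* On the circle, $W=1$ at $z_l$ for $|l|\le J$, and $|W|<1$ elsewhere. For the lower bound, $W>-1/2$ when $x\le y_J$, and $W\ge0$ otherwise.
* The curvatures $\tau_l=-(2M^2)^{-1}\,d^2W/d\vartheta^2$ at these peaks tend to $1/4$ as $M\to\infty$.
* The two extreme Laurent coefficients of $W$ have modulus at most $4^{-IM}$.

*Step 3: amplitudes and degree.* Every large $q$ can be written as

$$q-2=\iota+2j+4J+2k(I+1)M,\qquad\iota\in\{0,1\},\quad0\le j<(I+1)M.$$

Let $E_1$, of degree at most $2J$, satisfy $E_1(y_l)=v_l(1-y_l)^{-j}$ for $0\le l\le J$ and $E_1(x_l)=-1$ for $1\le l\le J$. It has $2J$ roots in $(0,y_J)$. Put

$$A=\{(1+z)/2\}^{\iota}(1-x)^jE_1(x).$$

Then $A(z_l)=v_l\{(1+z_l)/2\}^{\iota}$ for $|l|\le J$. Furthermore, $AW^k$ is a monomial times a circular polynomial $g$ of degree $q-2$. For fixed $M$ there are only finitely many possible $A$, so

$$\|gb\|_1=\Gamma_q\|AW^kb\|_1,\qquad\Gamma_q\ge\text{const}\cdot4^{IMk}=2^{qI/(I+1)-O(1)}. \tag{A.3}$$

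*Step 4: the norm of $AW^kb$.* Let $f_b$ be the polynomial of degree below $M$ that equals $Ab$ at $z_l$ for $|l|\le J$ and vanishes at the other $M$th roots of unity. Discrete Fourier inversion expresses $\|f_b\|_1$ as a Riemann sum. It gives $\alpha^{-2}\|f_b\|_1\to\Psi(\mu,\nu)$ as $M\to\infty$, uniformly on $\mathcal D$. Since $C=(2+z^M+z^{-M})/4$, we also have $\|C^kf_b\|_1=\|f_b\|_1$.

Put $\Delta_k=AW^kb-C^kf_b$ and $\Lambda=M\sqrt k$. We use the weighted Cauchy–Schwarz argument behind Carlson's inequality. Since $\sum_{l\in\mathbb Z}(1+l^2/\Lambda^2)^{-1}\le2\pi\Lambda$, Parseval's identity gives

$$\|\Delta_k\|_1^2\le\Lambda\int_{-\pi}^{\pi}\big(|\Delta_k|^2+\Lambda^{-2}|\partial_\vartheta\Delta_k|^2\big)d\vartheta.$$

Fix $M$ and let $k\to\infty$. Outside small neighborhoods of the $M$th roots of unity, the contribution is exponentially small. Near $z_l$, substitute $\vartheta=\alpha l+t/\Lambda$. For $|l|\le J$,

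$$\Delta_k\to A(z_l)b(z_l)d_l(t),\qquad d_l(t)=e^{-\tau_lt^2}-e^{-t^2/4}.$$

At the other roots the limit is zero, because there $f_b=0$ and $|W|<1$. The first derivatives in $t$ converge too. All these functions are dominated by a multiple of $(1+|t|)e^{-ct^2}$ for some $c>0$. Dominated convergence therefore gives

$$\limsup_{k\to\infty}\sup_{\mathcal D}\|\Delta_k\|_1^2\le\sum_{|l|\le J}\sup_{\mathcal D}|A(z_l)b(z_l)|^2\int_{\mathbb R}(d_l^2+d_l'^2)\,dt.$$

The right side is $o(\alpha^4)$ as $M\to\infty$, since $b(z_l)=O(\alpha^2)$ and $\tau_l\to1/4$.

We can now fix $M$ and $\omega_0>0$ such that, for all large $q$,

$$\|AW^kb\|_1>\|AW^kb^\circ\|_1+\omega_0\quad\text{on }\partial\mathcal D.$$

By convexity, every member of $\mathcal K(g,b^\circ,\Gamma_q\omega_0)$ has its parameters in $\mathcal D$, and hence has radius above $\rho_0$. Finally, (A.3) gives $\Gamma_q\omega_0\ge2^{\chi q}$ for large $q$. ∎

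### Appendix D: Proofs of Theorems 1 and 2

For real series, write $\langle f,f'\rangle=\sum_j[f/a^0]_j[f'/a^0]_j$.

*Proof of Theorem 1, necessity.* Let $a=\hat a$. Optimality provides $s_j\in[-1,1]$ with $s_ja_j=|a_j|$ and $2\langle a,z^j\rangle+\gamma s_j=0$ for $1\le j\le q$. Put $s_0=1$ and

$$\ell(f)=2\langle a,f\rangle+\gamma\sum_{j=0}^qs_jf_j,$$

extended complex-linearly to $\ell^1(\mathbb Z)$. This bounded functional annihilates $z,\dots,z^q$, and $\ell(a)=2\langle a,a\rangle+\gamma\|a\|_1$.

Define $F_k=\ell(z^{-k}a)/\ell(a)$ for $k\ge0$. For $k\ge1$, the quantities $|\langle a,z^{-k}a\rangle|$ are strictly less than $\langle a,a\rangle$, and they tend to zero. Therefore $F_0=1$ and $\sup_{k\ge1}|F_k|<1$. For $|w|<1$,

$$\ell(a)\sum_{k\ge0}F_kw^k=\ell\Big(\frac{za(z)}{z-w}\Big)=a(w)\sum_{k\ge0}\ell(z^{-k})w^k.$$

The last equality holds because $z\{a(z)-a(w)\}/(z-w)$ is a combination of $z,\dots,z^q$. If $P$ divides $a$, the power series $F$ thus vanishes at the zeros of $P$, with at least the same multiplicities.

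Truncate $F$ at degree $T$. Subtract the real polynomial $zr_T(z)$, with $\deg r_T<\deg P$, that restores these vanishing conditions. The truncations converge locally uniformly in the disc, so $r_T\to0$. For large $T$, the result is an admissible multiple of $P$.

*Sufficiency.* Suppose that $PH_0$ is admissible. As in Appendix C, a small dilation of $H_0$ removes any zeros from the circle. After enlarging $P$ to contain all the zeros inside the circle, we may assume that $PH$ is admissible with $H$ stable.

Let $d=\deg P$. Choose $\varrho<1$ and a closed $\|\cdot\|_1$-ball $\mathcal B\subset\mathcal A_d$, of radius $2\delta$ about $P$, that satisfy the assumptions of Lemma 3. Apply that lemma with $\gamma\omega\ge\max_{P'\in\mathcal B}\|b_{P'}^\circ\|_2^2$.

By Lemma 1 and (6), a single $r<1$ can be chosen with the following property. For each $P'\in\mathcal B$, the population fit under $a^0(z)=g_{P'}(rz)$ has exactly $d$ zeros in $|z|<\varrho$ and none on its boundary. Moreover, the factor $\Theta(P')\in\mathcal A_d$ formed from these zeros is within $2\delta$ of $P'$.

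The fit depends continuously on $a^0$, so $\Theta$ is continuous. The map $P'\mapsto P+P'-\Theta(P')$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, at which $\Theta(P')=P$.

Finally, an admissible polynomial has no zero in $|z|\le1/2$, while (A.2) supplies a zero at any point of $(1/2,1)$. This proves the assertions about the radius. ∎

*Proof of Theorem 2.* Let $\operatorname{pen}$ be either penalty in (4), and let $a$ be the corresponding fit. We have $\langle a,a^0\rangle=1$. Optimality along the segment from $a$ to $a^0$, together with convexity of the penalty, gives

$$2\{1-\langle a,a\rangle\}+\operatorname{pen}(a^0)-\operatorname{pen}(a)\ge0.$$

If $a(\zeta)=0$ with $|\zeta|<1$, then $c=a/a^0$ satisfies

$$1=\Big|\sum_{k\ge1}c_k\zeta^k\Big|^2\le(\langle a,a\rangle-1)\frac{|\zeta|^2}{1-|\zeta|^2}.$$

Thus $|\zeta|^{-2}\le\langle a,a\rangle$, and in all cases

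$$\rho(a)^2\le1+\tfrac12\operatorname{pen}(a^0). \tag{A.4}$$

Stability implies $\|a^0\|_1\le2^q$, which gives the upper bound. Lemma 1 with $g=1-z$ and $b^0=1$ gives $R\ge1$. Part (i) follows.

If $(\rho_0,\chi)$ is attainable and $\gamma2^{\chi q}\to\infty$, then Lemma 1 and (6) give $R(q,\gamma)>\rho_0$ eventually. For (ii), use Lemma 4(b) with $1/\kappa<\chi<1$. For (iii), use Lemma 4(a) and the upper bound in Theorem 1. ∎

### Appendix E: Proofs of Theorems 3 and 4

For Theorem 3(ii), use Lemma 4(b) with $1/(2\kappa)<\chi<1$. For Theorem 3(iii), use Lemma 4(a). In both cases $\gamma_n2^{\chi q}\to\infty$, so Lemma 2 gives the conclusion.

The remaining assertions rest on the following claim.

*Assume (C.1), (C.2) and $q\le n^{1/6}$. For each $\delta>0$, there is $\eta'>0$ such that, with probability tending to 1 uniformly in $a^0$,*

$$L_n(\beta,a)\le n(1+\eta'/q)\quad\Longrightarrow\quad\rho(a)\le1+\delta\qquad\text{for all }(\beta,a). \tag{A.5}$$

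To apply it, note that $L_n(\beta^0,a^0)$ is chi-squared with $n$ degrees of freedom, and so equals $n+o_p(n/q)$. In Theorem 3(i), the loss at the estimator exceeds this value by at most $n\lambda_n\|\beta^0\|_1+n\gamma_n2^q=o(n/q)$. In Theorem 4, we have $L_n(\tilde\theta)\le L_n(\beta^0,a^0)$. Comparison with $\tilde\theta$ in (3) bounds the additional loss of lasso\* by $(\lambda^*p+\gamma^*q)\log n=o(n/q)$. It therefore suffices to prove (A.5).

*Step 1: a region free of strongly explosive fits.* Put $\varrho=1/(1+\delta)$, $r=\sqrt\varrho$ and $\eta=(1-\varrho)/2$. Let $K=C_0q$, where the integer $C_0\ge2$ will depend only on $\delta$. For $c=a/a^0$, define $|a|_K^2=\sum_{k=1}^{K-1}c_k^2$.

Suppose that $|a|_K\le\eta$. Since $a$ is the truncation of $a^0c$ at degree $q$, we have $\|a\|_1\le2^q(1+q)\le4^q$. Also, $|a^0|\ge(1-r)^q$ on $|z|=r$. Cauchy's estimate gives $|c_k|\le\{4/(1-r)\}^qr^{-k}$. For large $C_0$, therefore,

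$$\sum_{k\ge1}|c_k|\varrho^k\le\frac\eta{1-\varrho}+\Big(\frac4{1-r}\Big)^q\frac{r^K}{1-r}<1.$$

Thus $a$ has no zero in $|z|\le\varrho$, and $\rho(a)\le1+\delta$.

*Step 2: removing covariates and initial values.* Condition on the covariates and on $e_1,\dots,e_q$. The vector $\epsilon=(\epsilon_{q+1},\dots,\epsilon_{q+n})'$ remains standard normal. Let $T_a$ be the $n\times n$ lower triangular Toeplitz matrix of $a/a^0$.

The residual vector at $(\beta,a)$ is $T_a\epsilon$ plus an element of a fixed space of dimension $d\le(p+1)(q+1)$. That space is spanned by the lags $0,\dots,q$ of the covariates and of the solution of $a^0(B)v_t=0$ with initial values $e_1,\dots,e_q$. If $\Pi$ projects onto its orthogonal complement, then

$$L_n(\beta,a)\ge\|\Pi T_a\epsilon\|^2.$$

The coefficients of $1/a^0$ are dominated in modulus by those of $(1-z)^{-q}$. The first $n$ of these sum to $\binom{n+q-1}q\le n^q$. Hence $\|T_a\|\le n^q\|a\|_1$, and the same bound applies to differences of polynomials.

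*Step 3: a lower tail bound.* Fix $a$ with $|a|_K=\eta$. Write $T=T_a$, let $T_K$ be its leading $K\times K$ block, and put $s=\eta^2/(8K^2)$. Eigenvalue interlacing gives

$$Ee^{-s\|\Pi T\epsilon\|^2/2}=\det(I+sT'\Pi T)^{-1/2}\le\det(I+sTT')^{-1/2}(1+s\|T\|^2)^{d/2}.$$

Regard $I+sTT'$ as the covariance matrix of $\sqrt s\,T\epsilon+Z$, with $Z$ an independent standard normal vector. Its determinant is the product of the determinants of the conditional covariances of successive blocks of length $K$. Conditioning also on the earlier coordinates of $\epsilon$ and $Z$ can only reduce these covariances. A final incomplete block contributes at least 1. Consequently,

$$\det(I+sTT')\ge\det(I+sT_KT_K')^{\lfloor n/K\rfloor}\ge\{1+s(K+\eta^2)\}^{\lfloor n/K\rfloor},$$

where we used $\operatorname{tr}(T_KT_K')\ge K+\eta^2$. Our choice of $s$ gives $\log\{1+s(K+\eta^2)\}\ge s(K+3\eta^2/4)$. Markov's inequality now yields

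$$\Pr\Big\{\|\Pi T_a\epsilon\|^2\le n\Big(1+\frac{\eta^2}{2K}\Big)\Big\}\le\exp\Big\{-\frac{\eta^4n}{64K^3}+O(q^2\log n)\Big\}. \tag{A.6}$$

*Step 4: uniformity.* The set $\{a:|a|_K=\eta\}$ lies in an $\ell_1$-ball of radius $4^q$. It therefore contains an $n^{-q-1}$-net with $\exp\{O(q^2\log n)\}$ points. Since $q\le n^{1/6}$, we have $q^2\log n=o(n/K^3)$, so the union bound in (A.6) over this net tends to zero.

Moving to a net point changes $\|\Pi T_a\epsilon\|$ by at most $\|\epsilon\|/n$. With probability tending to 1, the convex set

$$\Big\{a\in\mathcal A_q:\|\Pi T_a\epsilon\|^2\le n\Big(1+\frac{\eta^2}{4K}\Big)\Big\}$$

thus misses $\{|a|_K=\eta\}$. With probability tending to 1 it also contains $a^0$, since $T_{a^0}=I$ and $\sqrt n/K\to\infty$. Because $|a^0|_K=0$, the set then lies inside $\{|a|_K<\eta\}$. All constants are independent of $a^0$ and of the conditioning variables. Step 1 gives (A.5) with $\eta'=\eta^2/(4C_0)$. ∎

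### Appendix F: Proof of Theorem 5

For the adaptive penalty, $\operatorname{pen}(a^0)\le\gamma q$. The upper bound follows from (A.4).

For the lower bound, fix $\zeta\in(0,1)$ with $\zeta^{-2}<1+A/2$. Put $D=q-2$ and

$$g(z)=\frac1{1+\zeta^D}\sum_{j=0}^D(\zeta^j+\zeta^{D-j})z^j,\qquad b^0(z)=(1-\zeta z)^2.$$

Taking $U=\sum_{j=0}^D(\zeta z)^j$ in (7) shows that $g$ is circular. For $b\in\mathcal A_2$ and $2\le j\le D$,

$$(1+\zeta^D)[gb]_j=\zeta^jb(1/\zeta)+\zeta^{D-j}b(\zeta). \tag{A.7}$$

For $b=b^0$, the right side is $\zeta^{D-j}b^0(\zeta)\ne0$. The coefficients of $gb^0$ at $j=1,D+1,D+2$ converge to $-\zeta$, $\zeta^3-2\zeta$ and $\zeta^2$, respectively. So all its coefficients are nonzero for large $q$. Lemma 1 then applies to $a^0(z)=(gb^0)(rz)$, with limiting weights $\gamma_j=\gamma/|[gb^0]_j|$.

Write $c=b/b^0$. By (A.7), the penalty in (5) is at least

$$\gamma\sum_{j=2}^D|c(\zeta)+t_j|,\qquad t_j=\zeta^{2j-D}\frac{b(1/\zeta)}{b^0(\zeta)}.$$

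Each term with $|t_j|\ge2|c(\zeta)|$ is at least $|c(\zeta)|$. The remaining $|t_j|$ form a geometric progression with sum at most $2|c(\zeta)|/(1-\zeta^2)$. Hence, for large $q$, the penalty is at least

$$\gamma\Big(D-1-\frac2{1-\zeta^2}\Big)|c(\zeta)|\ge2(\zeta^{-2}-1)|c(\zeta)|. \tag{A.8}$$

Now take $b^\circ=(1-z/\zeta)(1-\zeta z)$. The right side of (A.7) vanishes for this polynomial, so its penalty is $O(\gamma)$. Moreover,

$$c^\circ=\frac{b^\circ}{b^0}=1-(\zeta^{-2}-1)\sum_{k\ge1}\zeta^kz^k,\qquad c^\circ(\zeta)=0.$$

Since $c$ and $c^\circ$ have the same constant term,

$$\|c\|_2^2=\|c^\circ\|_2^2+\|c-c^\circ\|_2^2-2(\zeta^{-2}-1)c(\zeta).$$

Together with (A.8), this shows that the criterion (5) is at least $\|c^\circ\|_2^2+\|c-c^\circ\|_2^2$. Its value at $b^\circ$ is $\|c^\circ\|_2^2+O(\gamma)$. Therefore $\hat b\to b^\circ$, and $\rho(\hat b)\to1/\zeta$.

Lemma 1 gives $R^*(q,\gamma)\ge\rho(g\hat b)$, so $\liminf R^*(q,\gamma)\ge1/\zeta$. Letting $\zeta^{-2}$ increase to $1+A/2$ finishes the proof. ∎
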